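# Similarity Caching: Short Proofs of the Optimality Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neglia, Garetto, and Leonardi gave optimality guarantees for three dynamic similarity caching policies under i.i.d. requests. We prove all three by short, self-contained arguments. For Greedy, a telescoping sum gives local optimality whenever the catalog is compact and the expected cost is continuous. For OSA and $q$LRU-$\Delta C$, on a finite catalog with positive request rates, the main tool is one elementary inequality for flows across a cut. As in the original work, $q$LRU-$\Delta C$ is studied under the characteristic time and exponentialization approximations. We show that its stochastically stable states have minimum cost among all states of the same size, provided that distinct objects have positive approximation cost. This proviso is missing from the original statement, which we show to be false without it.

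## I. Introduction

A similarity cache may answer a request with a stored object that resembles the requested one, paying a penalty for the mismatch [2], [3]. Choosing the best objects to store is NP-hard. The central result of Neglia, Garetto, and Leonardi [1, Thms. V.3–V.5] is that simple request-driven policies nevertheless have optimality guarantees. Greedy approaches the cost of a local optimum, and the annealing policy OSA concentrates on global optima. The policy $q$LRU-$\Delta C$, which does not know the popularities, selects local optima in an approximate model as its admission parameter $q$ vanishes.

The existing proofs use three different sets of tools. For Greedy, [1] combines Doob's convergence theorem, Prokhorov's theorem, the Portmanteau theorem, and a two-parameter family of open sets. For OSA, it invokes Hajek's theorem [4]. For $q$LRU-$\Delta C$, it outlines how to adapt an analysis of cellular caches in [5], based on Young's theory of perturbed Markov chains [6].

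The closest later work we know is the revised version of [5]. It proves global optimality of the cellular policy with a more concise argument, using techniques of Kumar and coauthors [7], [8]. That argument assumes that the characteristic time is asymptotic to a multiple of $\log(1/q)$, samples the chain in discrete time, and then studies the exponents of $q$ in the rates and stationary probabilities. We work at a fixed value of $q$, which removes all of these steps.

Our contributions are the following:

1. We derive the guarantee for Greedy from one identity, for any compact catalog with continuous expected cost. This covers the finite and continuous cases together and needs no smoothness.
2. We prove the guarantee for $q$LRU-$\Delta C$, strengthened from local optimality to optimality among states of equal size. The setting is the approximate model of [1], with a finite catalog, positive request rates, and positive costs between distinct objects. A counterexample shows that the last condition cannot be dropped.
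3. We prove the guarantee for OSA, for a finite catalog with positive request rates and the original cooling schedule, without appealing to any theorem on annealing.

The ingredients are classical. The proof for Greedy is a sufficient-decrease argument in the style of [9], [10], and an expected-decrease estimate already appears in [1]. Lemma III.1 is a non-asymptotic form of the balance across cuts used by Connors and Kumar [7], and is closely related to O'Cinneide's perturbation bound [11]. The weights we give to cache states are, up to scaling, exponentials of the state function $\phi$ of [1], [5]. The proof for OSA follows the scheme of [12]. What we add is the observation that these ingredients suffice, in forms that take a few lines to prove.

Section II fixes the model. Section III contains the results and their proofs, except for the proof for OSA and the counterexample, which are in the appendices.

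## II. Main assumptions

Let $\mathcal X$ be the catalog and $k\ge1$ the cache size. Answering a request for $x$ with $y$ costs $C_a(x,y)\in[0,\infty]$, where $C_a(x,x)=0$. We choose units so that retrieval from the server costs $C_r=1$. Requests $r_1,r_2,\dots$ are i.i.d. with law $\lambda$. The service cost and the expected cost of a cache state $S$ are

$$
C(x,S)=\min\Big(1,\min_{y\in S}C_a(x,y)\Big),\qquad 
\mathcal C(S)=\int_{\mathcal X} C(x,S)\,\lambda(dx),
$$

with $C(x,\emptyset)=1$. Thus $0\le\mathcal C\le1$, and adding an object never increases $\mathcal C$.

There are two main instances. In the *finite* case, $k<|\mathcal X|<\infty$ and $x$ has request rate $\lambda_x$. In the *continuous* case, $\mathcal X\subset\mathbb R^p$ is compact, $\lambda$ has a density, and $C_a(x,y)=h(\lVert x-y\rVert)$ with $h$ non-decreasing.

**Definition II.1.** An object is *significant* if it belongs to the support of $\lambda$. A state is *locally optimal* if its expected cost cannot be lowered by replacing one of its objects with a significant object.

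For OSA and $q$LRU-$\Delta C$ we consider the finite case with all $\lambda_x>0$, as the proofs in [1] do. Objects of rate zero are never inserted and are not significant, so they are left out of the catalog.

## III. Stochastic request process

The following lemma is all we need about stationary distributions. It says that weights which nearly balance every cut are nearly proportional to the stationary probabilities.

**Lemma III.1.** *Consider an irreducible Markov chain on $N$ states, with transition rates or probabilities $Q$ and stationary distribution $\pi$. Given positive weights $w$, set*

$$F(A)=\sum_{u\in A,\;v\notin A}w(u)Q(u,v).$$

*If $K\ge1$ and $F(A^c)\le K F(A)$ for every set $A$ of states, then*

$$\frac{\pi(u)}{w(u)}\le K^{N-1}\frac{\pi(v)}{w(v)}\qquad\text{for all }u,v .$$

*In particular, this holds if $w(v)Q(v,u)\le K\,w(u)Q(u,v)$ for all $u\ne v$.*

*Proof.* Order the states so that the ratios $\pi/w$ are $f_1\ge\dots\ge f_N$, and let $A$ consist of the first $j<N$ states. The stationary flow out of $A$ is at least $f_jF(A)$. It equals the stationary flow into $A$, which is at most $f_{j+1}F(A^c)\le Kf_{j+1}F(A)$. Irreducibility gives $F(A)>0$, so $f_j\le Kf_{j+1}$. Hence $f_1\le K^{N-1}f_N$. ∎

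### A. Online $\lambda$-aware policies

When $x$ is requested, Greedy finds the replacement of one stored object by $x$ that gives the smallest expected cost. It performs this replacement if the cost strictly decreases. As in [1, App. B], we regard states as points of $\mathcal X^k$. We write $S_t$ for the state just before request $r_t$.

**Theorem III.2** (cf. [1, Thm. V.3]). *Let $\mathcal X$ be a compact metric space and let $\mathcal C$ be continuous on $\mathcal X^k$. Under Greedy, with probability 1, every accumulation point $S_\infty$ of $(S_t)$ is locally optimal and $\mathcal C(S_t)\to\mathcal C(S_\infty)$. If $\mathcal X$ is finite, then with probability 1 the cache reaches a locally optimal state in finite time and stays there.*

*Proof.* Let $S^{i,x}$ be $S$ with its $i$-th entry replaced by $x$, and define

$$
g(S,x)=\max_{1\le i\le k}\big(\mathcal C(S)-\mathcal C(S^{i,x})\big)^+,\qquad G(S)=\int g(S,x)\,\lambda(dx).
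$$

Both functions are continuous and non-negative. So $G(S)=0$ exactly when $g(S,\cdot)$ vanishes on the support of $\lambda$, that is, when $S$ is locally optimal.

Greedy satisfies $\mathcal C(S_t)-\mathcal C(S_{t+1})=g(S_t,r_t)$, and $r_t$ is independent of $S_t$. Therefore

$$
\mathbb E\sum_{t\ge1}G(S_t)=\mathbb E\sum_{t\ge1}\big(\mathcal C(S_t)-\mathcal C(S_{t+1})\big)\le1 .
$$

It follows that $G(S_t)\to0$ with probability 1. Accumulation points exist by compactness, and each satisfies $G(S_\infty)=0$ by continuity. The monotone sequence $\mathcal C(S_t)$ converges to $\mathcal C(S_\infty)$, since a subsequence does.

If $\mathcal X$ is finite, the state changes only finitely often, because each change lowers the cost. The last state is then the accumulation point. ∎

*Remark 1.* By dominated convergence, $\mathcal C$ is continuous whenever $C_a$ is. This includes the finite case and the smooth case of [1]. It is also continuous throughout the continuous case of Section II, even if $h$ has jumps. Indeed, $h$ has countably many discontinuities, and the requests at one of those distances from a stored object form a null set.

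*Remark 2.* An accumulation point $S_\infty$ may have repeated entries. If $C_a$ is continuous, its cost is then zero, so every set of $k$ objects containing it is optimal and has the same cost. To see this, note that a significant $x$ with $C(x,S_\infty)>0$ could replace a duplicate and lower the service cost on a neighborhood of $x$.

We turn to OSA, whose states are the $k$-subsets of $\mathcal X$. Suppose the $t$-th request is for $x$ and the state is $S$. If $x\in S$, nothing changes. Otherwise OSA draws $y\in S$ with a fixed probability $p_y(S)>0$ and proposes $S'=S\cup\{x\}\setminus\{y\}$. It accepts the proposal with probability

$$\exp\big(-(\mathcal C(S')-\mathcal C(S))^+/T(t)\big).$$

Let $\Delta$ be the largest cost difference between two states that differ by one replacement. We may assume $\Delta>0$, since otherwise all states are optimal.

**Theorem III.3** (cf. [1, Thm. V.4]). *Let $\mathcal X$ be finite with all $\lambda_x>0$, and let $T(t)=k\Delta/(1+\log t)$. Under OSA, from any initial state, the probability that $S_t$ has minimum expected cost tends to 1.*

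The proof is in Appendix A.

### B. Online $\lambda$-unaware policies

The policy $q$LRU-$\Delta C$ keeps its objects in a queue and evicts from the tail. It admits a requested object $x$ with probability $qC(x,S)$, where $0<q\le1$. It moves the best stored approximation of $x$ to the front with probability equal to the cost which that object saves on the request.

The guarantee in [1] concerns this policy under the characteristic time approximation (CTA) [13] and the exponentialization approximation (EA) [14]. Together these replace the queue by the following continuous-time Markov chain on all subsets of $\mathcal X$ [1, App. D]. For $x\notin S$, write $S+x=S\cup\{x\}$ and

$$a=\lambda_xC(x,S),\qquad d=\mathcal C(S)-\mathcal C(S+x).$$

The transition rates are

$$
Q(S,S+x)=qa,\qquad Q(S+x,S)=\frac{d}{e^{dT_c}-1},\tag{1}
$$

where the second rate is read as $1/T_c$ if $d=0$. The characteristic time $T_c=T_c(q)>0$ is any value for which the stationary distribution $\pi_q$ satisfies

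$$
\sum_S|S|\,\pi_q(S)=k.\tag{2}
$$

The capacity is thus enforced on average. A state is *stochastically stable* if $\limsup_{q\to0}\pi_q(S)>0$. The precise claim of [1, Thm. V.5 and App. D] is that no replacement of one object lowers the cost of a stochastically stable state.

We assume that

$$
C_a(x,y)>0\quad\text{whenever }x\ne y.\tag{3}
$$

Then all the rates in (1) are positive, and the chain is irreducible. Let $\alpha>0$ be the smallest value of $a$ over all pairs $(S,x)$ with $x\notin S$. Requests for $x$ alone contribute $a$ to the saving $d$, so

$$\alpha\le a\le d\le1 .$$

Put $N=2^{|\mathcal X|}$ and $B=(2/\alpha)^{N-1}$. Neither depends on $q$.

**Theorem III.4** (cf. [1, Thm. V.5]). *Let $\mathcal X$ be finite with all $\lambda_x>0$, and assume (3). In the model (1)–(2), if $|S|=|S'|$ and $\mathcal C(S)>\mathcal C(S')$, then*

$$\pi_q(S)\le B\,q^{\,\mathcal C(S)-\mathcal C(S')}.$$

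*Consequently, every stochastically stable state has minimum cost among all states of its size. In particular, it is locally optimal.*

*Proof.* In any state the total insertion rate is at most $q$. Each stored object is evicted at rate at least $1/(e^{T_c}-1)$, since $e^{dT_c}-1\le d(e^{T_c}-1)$ by convexity. In equilibrium, insertions and evictions have the same mean rate. By (2), $k/(e^{T_c}-1)\le q$, and hence

$$e^{-T_c}\le\min(q,1/2).\tag{4}$$

Take $w(S)=q^{|S|}e^{-T_c\mathcal C(S)}$. For $x\notin S$, the rates (1) give

$$
\frac{w(S+x)\,Q(S+x,S)}{w(S)\,Q(S,S+x)}=\frac{d}{a\,(1-e^{-dT_c})}\in\Big[1,\frac2\alpha\Big],
$$

because $d\ge a\ge\alpha$ and $1-e^{-dT_c}\ge1-2^{-d}\ge d/2$. Lemma III.1 now yields, for all states $S,S'$,

$$
\pi_q(S)\le B\,\frac{w(S)}{w(S')}\,\pi_q(S').\tag{5}
$$

If $|S|=|S'|$, the powers of $q$ in $w(S)/w(S')$ cancel. The claim follows from (4) and $\pi_q(S')\le1$. ∎

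The same inequality compares the policy with the best cache of size exactly $k$.

**Corollary 1.** *Under the assumptions of Theorem III.4, for $q<1$,*

$$
\sum_S\pi_q(S)\,\mathcal C(S)\le\min_{|S|=k}\mathcal C(S)+\frac{\log(NB)}{\log(1/q)} .
$$

*Proof.* Let $S^*$ attain the minimum. Taking logarithms in (5) with $S'=S^*$ gives

$$
T_c\big(\mathcal C(S)-\mathcal C(S^*)\big)\le\log B-\log\pi_q(S)+(|S|-k)\log q .
$$

Average under $\pi_q$. The last term vanishes by (2), and the entropy of $\pi_q$ is at most $\log N$. Finally, $T_c\ge\log(1/q)$ by (4). ∎

*Remark 3.* Equation (2) has a solution for every $q$. The mean occupancy is continuous in $T_c$ and at most $q(e^{T_c}-1)$, so it vanishes as $T_c\to0$. The derivation of (5) needs only $T_c\ge\log2$, so it shows that the mean occupancy tends to $|\mathcal X|>k$ as $T_c\to\infty$.

*Remark 4.* A variant in [1] multiplies the admission probabilities by factors depending on $x$ and $S$. For fixed factors in $(0,1]$, absorb them into $a$, and the proof is unchanged.

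*Remark 5.* Condition (3) is not stated in [1, Thm. V.5]. The argument there treats every insertion rate as being of order $q$, which requires it. Without (3) that theorem is false, even for symmetric costs, as Appendix B shows.

A restricted statement survives when $C_a(x,y)=0$ holds if and only if $C_a(y,x)=0$. Call a state *admissible* if it contains no two distinct objects at cost zero from each other. Every eviction has positive rate, and $x$ can be inserted into an admissible state $S$ exactly when $S+x$ is admissible. So the admissible states form the unique closed class. Whenever (2) has a solution, the proof of (5) and of Theorem III.4 applies word for word to this class, with $\alpha$ and $N$ computed on it. Stable states then have minimum cost among the admissible states of their size.

## IV. Conclusion and future work

Under the assumptions stated above, the three guarantees of [1] follow from a telescoping sum, the balance of flows across a cut, and an elementary contraction estimate. Two limitations remain. The constant $B$ is very large, so our bounds say little about practical values of $q$. Also, Theorem III.4, like the result it reproves, concerns the chain defined by CTA and EA. We prove nothing about the actual queue with a hard capacity, for which a similar guarantee would be of interest.

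## Appendix A: Proof of Theorem III.3

Let $P_t$ be the irreducible transition matrix at step $t$ and $\pi_t$ its stationary distribution. Let $N$ now denote the number of $k$-subsets, and let $\lVert\cdot\rVert$ be the $\ell^1$ norm. Set $\rho=\min\lambda_xp_y(S)>0$, over all $S$, $x\in\mathcal X$, and $y\in S$.

Each possible replacement $S\to S'$ is proposed with a probability $R(S,S')\in[\rho,1]$, and accepted with probability at least $e^{-\Delta/T(t)}=(et)^{-1/k}$. The state stays unchanged with probability at least $\rho$.

*The distribution $\pi_t$ concentrates on optimal states.* For $w=e^{-\mathcal C/T(t)}$ and neighboring states $S,S'$,

$$w(S)P_t(S,S')=R(S,S')\min\big(w(S),w(S')\big).$$

So Lemma III.1 applies with $K=1/\rho$. For an optimal state $S^*$ it gives

$$\pi_t(S)\le\rho^{1-N}e^{-(\mathcal C(S)-\mathcal C(S^*))/T(t)},$$

which tends to 0 unless $S$ is optimal.

*The distribution $\pi_t$ varies slowly.* Off the diagonal, $P_{t+1}\le P_t\le(1+1/t)P_{t+1}$. Since $\pi_t$ balances every cut under $P_t$, Lemma III.1 applies to $Q=P_{t+1}$ with $w=\pi_t$ and $K=1+1/t$. The ratios $\pi_{t+1}/\pi_t$ are therefore within a factor $K^{N-1}$ of one another, and their mean under $\pi_t$ is 1. Hence

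$$\lVert\pi_{t+1}-\pi_t\rVert\le K^{N-1}-1=O(1/t).$$

*The law of $S_t$ follows $\pi_t$.* Any state can be turned into $S^*$ by at most $k$ replacements. The last of them is accepted with probability 1, because $S^*$ is optimal. Waiting at $S^*$ for the remaining steps, we get

$$
(P_t\cdots P_{t+k-1})(S,S^*)\ge\varepsilon_t:=\rho^k\big(e(t+k)\big)^{-1+1/k}\qquad\text{for all }S.
$$

Subtracting $\varepsilon_t$ from the column of $S^*$ leaves a non-negative matrix with row sums $1-\varepsilon_t$, and does not change the action on row vectors of sum zero. The product thus contracts such vectors by the factor $1-\varepsilon_t$.

Let $v_t$ be the law of $S_t$ minus $\pi_t$. Iterating $v_{t+1}=v_tP_t+(\pi_t-\pi_{t+1})$ for $k$ steps gives

$$\lVert v_{t+k}\rVert\le(1-\varepsilon_t)\lVert v_t\rVert+O(1/t).$$

Fix $\eta>0$. For large $t$ the error term is at most $\eta\varepsilon_t$, so

$$(\lVert v_{t+k}\rVert-\eta)^+\le(1-\varepsilon_t)(\lVert v_t\rVert-\eta)^+ .$$

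The sum of the $\varepsilon_t$ diverges along each residue class modulo $k$. Hence $\limsup_t\lVert v_t\rVert\le\eta$ for every $\eta>0$, and $v_t\to0$. Together with the first step, this proves the theorem. ∎

## Appendix B: Condition (3) cannot be dropped

Let $\mathcal X$ be the vertex set of the tree with edges $uv,uu_1,uu_2,vv_1,vv_2$. Set $C_a=0$ between equal or adjacent vertices, and $C_a=1$ otherwise. Take $\lambda_x=1/6$ and $k=2$. Then $\mathcal C(S)=m(S)/6$, where $m(S)$ counts the vertices neither in $S$ nor adjacent to it.

The state $S_0=\{u,v_1\}$ has cost $1/6$. Replacing $v_1$ by $v$ gives cost 0, so $S_0$ is not locally optimal. We show that it is stochastically stable.

The admissible states are the independent sets of the tree. By Remark 5, inequality (5) holds among them, with constants $N$ and $B$ independent of $q$. Equation (2) has a solution by the argument of Remark 3: as $T_c\to\infty$ the mass concentrates on maximal independent sets, and these have size at least 3.

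Every independent set satisfies $m(S)\ge3-|S|$. Indeed, one vertex covers at most four vertices, and the only pair covering all six is $\{u,v\}$, which is not independent. With $z=qe^{T_c/6}$, this gives

$$
\frac{w(S)}{w(S_0)}=q^{|S|-2}e^{-T_c(m(S)-1)/6}\le z^{|S|-2}.
$$

So $w(S)\le w(S_0)$ for all admissible $S$ with $|S|\le2$ if $z\ge1$, and for all admissible $S$ with $|S|\ge2$ if $z\le1$.

Under $\pi_q$, the size $|S|$ lies in $[0,4]$ and has mean 2. By Markov's inequality, each of the events $\{|S|\le2\}$ and $\{|S|\ge2\}$ has probability at least $1/3$. Summing (5), with $S'=S_0$, over the appropriate event gives

$$\pi_q(S_0)\ge\frac1{3NB}\qquad\text{for every }q\in(0,1].$$

Thus $S_0$ is stochastically stable but not locally optimal. ∎
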